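# Safe Exploration Without a Safe Policy in Constrained Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe multi-agent reinforcement learning asks agents to respect shared constraints while they learn. In Constrained Markov Potential Games (CMPGs), existing guarantees of this kind start from a policy that is already known to be safe. In this work, we determine when that knowledge can be dropped. We keep the Slater condition of Alatur et al. (2023), under which each agent can restore feasibility on its own with margin $\zeta$. For games with $S$ states, $A$ actions per agent and horizon $H$, we prove that the answer changes at $\Theta(AH^2\log S/\zeta)$ agents. Above this threshold, uniformly random play is feasible, and a Nash policy can be learned safely from scratch. Below it, every algorithm violates the constraint in most of its first $\sqrt S/H$ episodes on some cooperative game. The two bounds match up to an absolute constant, provided that $S$ is at least polynomial and $H$ at least logarithmic in the other parameters. Furthermore, for any number of states, some feasible policy leaves each of the $n$ agents within $H^2\log(H^2/\zeta)/n$ of its *unconstrained* best response. For $H=1$, this is asymptotically optimal, including the constant.

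## 1 Introduction

Agents that share a road or a communication channel have individual objectives and common safety requirements. Alatur et al. (2023) model such problems as *Constrained Markov Potential Games* (CMPGs). They learn an $\varepsilon$-Nash policy while executing only feasible policies, under three hypotheses:

- a Slater condition, which says that every agent has a strictly feasible response to the others (their Definition 1);
- a *known* feasible joint policy (their Assumption 1);
- *known* strictly feasible responses (their Assumption 2).

The first hypothesis is a property of the game. The other two are prior knowledge about an environment that is otherwise unknown. With a single agent, some such knowledge is unavoidable, because the very first episode must be safe. One might expect additional agents to make this problem harder.

We show that they make it easier. If each of many agents can make the system safe on purpose, then together they make it safe by accident. Our main result is the number of agents at which this happens. Our contributions are the following:

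1. We prove that every policy that gives each action probability at least $p$ is feasible once $n\ge 15H^2\log S/(p\zeta)$. This holds for any number of constraints (Section 4).
2. We prove a matching lower bound. If $n\le AH^2\log S/(6400\zeta)$, then no algorithm finds a feasible policy from $\sqrt S$ samples, even with a generative model (Section 4). In this range, the prior knowledge assumed by Alatur et al. cannot be removed altogether.
3. We show that the burden of the constraints can always be divided so that no agent gains more than $H^2\log(H^2/\zeta)/n$ by ignoring them. An example shows that the dependence on $n$ and $\zeta$ is optimal (Section 5).
4. Finally, we learn an $\varepsilon$-Nash policy safely, without Assumptions 1 and 2, whenever $n\ge 30AH^2\log S/\zeta$ (Section 6.1). With $H^2/\varepsilon$ times as many agents, an algorithm for unconstrained games suffices, and it never looks at the costs (Section 6.2).

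## 2 Related Work

**Constrained Markov Games:** The Slater condition used here is the shared-constraint form of the strong Slater condition of Altman and Shwartz (2000). For CMPGs, Alatur et al. (2023) extend the coordinate ascent of Song et al. (2021). Jordan et al. (2024) give an independent learning algorithm, and Jordan and Kamgarpour (2025) give a barrier method with feasible iterates for static games. All three constrained methods start from a feasible policy. Cao et al. (2026) study how to divide a Lagrangian penalty among agents. To our knowledge, no earlier work relates the need for a safe starting policy to the number of agents.

**Safe Exploration:** Single-agent algorithms without constraint violations assume a strictly feasible baseline (Liu et al., 2021; Bura et al., 2022), and Bura et al. point out that such an assumption is necessary. Given a baseline, Huang et al. (2023) learn a model safely. Our Lemma 4 is an elementary statement of the same type, and we claim no novelty for it.

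**Influence in Large Games:** It is classical that few players can be pivotal when actions are noisy (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000; see also Pai et al., 2014). Closest to our work, Sugaya and Wolitzky (2026) bound incentives in repeated games by the information per player in the monitoring signal. Lemma 2 is their mutual-information argument, and our lower bound borrows the idea of auditing a random group.

Combining that argument with Pinsker's inequality gives only the rate $n^{-1/2}$. We obtain the optimal rate $n^{-1}$ by applying the Slater condition at a nearby, specially chosen policy. This step is in the spirit of the Margulis–Russo formula. We also use a Hellinger change of measure, a technique familiar from Foster et al. (2021).

## 3 Background and Problem Definition

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\Delta_X$ for the distributions on a finite set $X$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

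### 3.1 Constrained Markov Potential Games

A *constrained Markov game* has $n$ agents, a state space $\mathcal S$ with at most $S$ states, where $S\ge2$, and action sets $\mathcal A_i$ of size at most $A$. It has a horizon $H$, an initial distribution $\mu$ and transitions $\mathcal P_h(\cdot|s,a)$. Rewards $r_{i,h}(s,a)$ and costs $c_{j,h}(s,a)$ lie in $[0,1]$, and the thresholds are $\alpha_j\in[0,H]$ for $j\in[k]$.

**Policies:** A policy $\pi_i$ of agent $i$ consists of distributions $\pi_{i,h}(\cdot|s)\in\Delta_{\mathcal A_i}$. Under a joint policy $\pi=(\pi_1,\dots,\pi_n)$, the agents randomize independently. For a reward or cost $\ell$, let
$$V^\ell(\pi)=\mathbb E_\pi\sum_{h=1}^H\ell_h(s_h,a_h).$$
The policy $\pi$ is *feasible* if $V^{c_j}(\pi)\le\alpha_j$ for all $j$. It has *margin* $\sigma$ if $V^{c_j}(\pi)\le\alpha_j-\sigma$ for all $j$. We denote by $\Pi_p$ the set of joint policies with $\pi_{i,h}(a|s)\ge p$ for all $i,h,s,a$.

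**Potential Function:** The game is a CMPG if there is a function $\Phi$ on joint policies that changes by the same amount as $V^{r_i}$ whenever only agent $i$ changes its policy. Changing one agent at a time shows that any two values of $\Phi$ differ by at most $nH$. *Cooperative* games, which have a common reward, are CMPGs.

**$\varepsilon$-Nash Policy:** A feasible policy is *$\varepsilon$-Nash* if no agent gains more than $\varepsilon$ by a unilateral deviation that keeps the joint policy feasible. We also use the *unconstrained gap*
$$\operatorname{gap}(\pi)=\max_i\max_{\pi_i'}\big[V^{r_i}(\pi_i',\pi_{-i})-V^{r_i}(\pi)\big],$$
in which all deviations count. A feasible policy with gap at most $\varepsilon$ is $\varepsilon$-Nash.

**Definition 1 (Slater condition).** For $\zeta>0$, a game is *$\zeta$-Slater* if, for every $i$ and every $\pi_{-i}$, there is a $\pi_i$ such that $(\pi_i,\pi_{-i})$ has margin $\zeta$.

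For $k=1$, this says that the Slater constant of Alatur et al. (2023) is at least $\zeta$. Note that $\zeta\le H$.

### 3.2 Safe Learning from Scratch

The learner knows $\zeta$ and everything about the game except its transitions. It is given no policy. A *sample* is one transition, observed in an episode or requested from a generative model.

**Definition 2.** An algorithm *learns safely from scratch* if it uses only episodes and, on every $\zeta$-Slater CMPG of the given size, the following holds with probability at least $1-\delta$: all executed policies are feasible, and the output is $\varepsilon$-Nash.

## 4 Safety Without a Safe Policy?

We start with one-step games, where the mechanism is easiest to see. The proofs of Proposition 1 and Theorem 1 are in Appendix A. Neither requires a potential function.

**Proposition 1.** *In a $\zeta$-Slater game with $H=1$, every $\pi\in\Pi_p$ satisfies $V^{c_j}(\pi)\le\alpha_j-\zeta+(1-p)^n$ for all $j$.*

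Thus $\log(1/\zeta)/p$ agents suffice, because some agent is likely to play its safe response by chance. For a longer horizon, a safe response can require $H$ correct actions in a row, and an agent may find it only with probability $p^H$. Nevertheless, the required number of agents is only quadratic in $H$.

**Theorem 1.** *In a $\zeta$-Slater game, for every $p>0$ and every $\pi\in\Pi_p$,*
$$V^{c_j}(\pi)\le\alpha_j-\zeta+\frac{15H^2\log S}{np}\qquad\text{for all }j\in[k].$$
*In particular, the uniform policy has margin $\zeta/2$ if $n\ge30AH^2\log S/\zeta$.*

The intuition is that a long safe response must leave a trace in the state, and the state carries only $\log S$ nats per step about all agents together.

**Remark:** If only $n'$ agents can restore constraint $j$, the bound for that constraint holds with $n'$ in place of $n$. To see this, treat the remaining agents as part of the environment.

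One might hope to recover the exponential decay of Proposition 1, or to improve on uniform play by a cleverer algorithm. The next theorem rules out both.

**Theorem 2.** *Let $A\ge2$, $H\ge16$ and $\zeta\in(0,H/4]$. Put $\Lambda=16H^2/\zeta$ and assume*
$$S\ge\Lambda^{40},\qquad 2^{H/5}\ge\Lambda\log S.\tag{1}$$

*(a) If $0<p\le1/A$ and $n\le H^2\log S/(6400p\zeta)$, then there is a cooperative $\zeta$-Slater CMPG with one constraint in which some $\pi\in\Pi_p$ has $V^c(\pi)>\alpha+\zeta/2$.*

*(b) If $n\le AH^2\log S/(6400\zeta)$, then there is a finite family of cooperative $\zeta$-Slater CMPGs with one constraint, differing only in their transitions, with the following property. Suppose that an algorithm draws at most $\sqrt S$ samples from a uniformly random member and then proposes a policy $\pi$. Then $V^c(\pi)>\alpha+\zeta/2$ with probability at least $3/4$.*

*Proof.* We construct a monitor that shuts the system down when it sees unusual behavior. Every agent can trigger it deliberately, but random play rarely does. For part (b), set $p=1/A$.

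**Parameters:** Define
$$T=\lfloor H/4\rfloor,\quad H'=H-2T,\quad G=\Big\lfloor\frac{H'}{2\zeta}\Big\rfloor,\quad m=\Big\lfloor\frac{\log S}{32}\Big\rfloor,\quad b=\Big\lfloor\frac1{2p}\Big\rfloor,\quad R=\lceil32G\sqrt S\rceil.$$
We have $T\ge H/5$, $G\ge H/(8\zeta)$, $m\ge(\log S)/40$ and $b\ge1/(4p)$. Hence $GTmb\ge n$. Moreover, $128TG\le\Lambda$, so (1) gives
$$e^m\ge128TG,\qquad 2^T\ge128TGm.\tag{2}$$

Partition the agents into blocks $B_{g,u,l}$ of size at most $b$, indexed by a *group* $g\in[G]$, a *starting time* $u\in[T]$ and $l\in[m]$. Blocks may be empty. For $u\notin[T]$, set $B_{g,u,l}=\emptyset$.

**States:** There is an absorbing state $\bot$. Every other state is a triple $(g,X,z)$ with a group $g\in[G]$, a *tag* $z\in[R]$ and a set $X\subseteq[T-1]\times[m]$ whose *weight* satisfies
$$w(X):=\sum_{(t,l)\in X}t\le10m.$$
The number of such sets is at most
$$2^{10m}\sum_X2^{-w(X)}\le2^{10m}\prod_{t\ge1}(1+2^{-t})^m\le2^{10m}e^m\le e^{8m}\le S^{1/4}.$$
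So there are at most $GRS^{1/4}+1\le34G^2S^{3/4}\le S$ states. Initially, $X=\emptyset$, and $g$ and $z$ are independent and uniform.

**Transitions:** Every agent has $A$ actions. For each agent $i$, step $h\le2T$ and tag $z$, fix a *key* $y_{i,h}(z)\in[A]$. A block *signals* at step $h$ if at least one of its agents plays its key for the current tag. From state $(g,X,z)$ at step $h\le2T$, form
$$X'=\big\{(t,l)\in[T]\times[m]:\ B_{g,h-t+1,l}\text{ signals, and }t=1\text{ or }(t-1,l)\in X\big\}.$$
Thus $(t,l)\in X'$ records that $B_{g,h-t+1,l}$ has signaled in all $t$ steps since its starting time.

If $X'$ contains a pair with $t=T$, or if $w(X')>10m$, the next state is $\bot$. Otherwise it is $(g,X',z')$, with a fresh uniform tag $z'$. After step $2T$, the state does not change.

**Rewards and costs:** All rewards are zero. The cost is $1$ at steps $h>2T$ in states other than $\bot$, and $0$ otherwise. The threshold is $\alpha=H'(1-\frac1{2G})$. If $q(\pi)$ denotes the probability of reaching $\bot$, then
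$$V^c(\pi)-\alpha=H'\Big(\frac1{2G}-q(\pi)\Big),\qquad\text{where }\frac{H'}{2G}\ge\zeta.\tag{3}$$

**Slater condition:** Let agent $i\in B_{g,u,l}$ always play its key. If the initial group is $g$, then $\bot$ is reached by the end of step $u+T-1\le2T$, whatever the others do. Hence $q\ge1/G$, and (3) gives margin $\zeta$.

**Random play:** Suppose that, given $g$, the events "agent $i$ plays its key at step $h$" are independent and have probability $p$. We claim that $\bot$ is then reached with probability at most $1/(32G)$.

Draw these events for all steps in advance. A block signals with probability at most $bp\le1/2$ per step. So the probability that some block of group $g$ completes its $T$ signals is at most $Tm2^{-T}$.

Next, fix a step $h$. Let $\xi_{t,l}$ indicate that $B_{g,h-t+1,l}$ signals at all of the steps $h-t+1,\dots,h$. These variables concern disjoint blocks, so they are independent, and $\mathbb E\xi_{t,l}\le2^{-t}$. Unless $\bot$ was reached earlier, $w(X')$ equals $W=\sum_{t\le T,\,l\le m}t\,\xi_{t,l}$. We have
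$$\mathbb E(3/2)^W\le\prod_{t\ge1}\big(1+(3/4)^t\big)^m\le e^{3m}.$$
Since $(3/2)^{10}>e^4$, Markov's inequality gives $\Pr[W>10m]\le e^{-m}$. By a union bound and (2),
$$\Pr[\bot\text{ is reached}]\le Tm2^{-T}+2Te^{-m}\le\frac1{32G}.\tag{4}$$

**Part (a):** Let every agent play its key with probability $p$, and spread the remaining probability evenly. Where there is no key, let it play uniformly. This policy lies in $\Pi_p$, and (3) and (4) give the claim.

**Part (b):** Draw all keys independently and uniformly. One sample depends on the keys of at most one pair $(h,z)$. We reveal all keys of this pair to the algorithm and call the pair *exposed*. When the algorithm proposes $\pi$, at most $\sqrt S$ pairs are exposed. Given everything that it has seen, the other keys remain independent and uniform.

Run a fresh episode of $\pi$, with the tags $z_1,\dots,z_{2T}$ drawn in advance. The probability that some $(h,z_h)$ is exposed is at most $\sqrt S/R\le1/(32G)$.

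Now condition on the algorithm's observations, on $g$, and on tags for which no $(h,z_h)$ is exposed. The keys used at step $h$ are then independent of the earlier steps and of the joint action at step $h$. So the agents hit their keys independently with probability $1/A$, and (4) applies.

Therefore $\mathbb E\,q(\pi)\le1/(16G)$, where the expectation is over the keys and the run of the algorithm. By Markov's inequality, $q(\pi)<1/(4G)$ with probability at least $3/4$. In that case, (3) gives $V^c(\pi)>\alpha+\zeta/2$. ∎

**Remark:** Part (b) applies to the policy executed in each of the first $\lfloor\sqrt S/H\rfloor$ episodes, where an algorithm that stops earlier is taken to keep executing its output. So on some game in the family, at least three quarters of these policies are infeasible in expectation. Proposition 1 shows that some lower bound on $H$, as in (1), is needed.

## 5 Sharing the Burden of the Constraints

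Theorem 1 is uninformative when $\log S$ is of order $n$, for instance when the state lists the position of every agent. By Theorem 2, this is unavoidable for random play. In this section, we show that a policy tailored to the game has no such limitation. The proof is in Appendix B.

**Theorem 3.** *Every $\zeta$-Slater constrained Markov game, with or without a potential function, has a feasible joint policy $\pi$ with*
$$\operatorname{gap}(\pi)\le\frac{H^2}{n}\log\frac{H^2}{\zeta}.$$

The bound does not involve $S$, $A$ or $k$, and the policy uses neither memory nor shared randomness. In particular, with $n\ge H^2\log(H^2/\zeta)/\varepsilon$ agents, there is an $\varepsilon$-Nash policy that stays $\varepsilon$-Nash when the constraints are no longer enforced.

The following version of the volunteer's dilemma (Diekmann, 1985) shows how far the bound can be improved.

**Example 1 (Volunteer's Dilemma).** At the first step, each agent shirks or volunteers, and the state stores these choices. At every step, the shirkers earn $1$ and the volunteers earn $0$. The cost per step is $1$ if everyone shirked and $0$ otherwise. Let $\alpha=\zeta<H$.

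If agent $i$ shirks with probability $x_i$, then $V^{r_i}=Hx_i$ and $V^c=H\prod_ix_i$. This is a $\zeta$-Slater CMPG with $\Phi=H\sum_ix_i$. Every feasible policy has $x_i\le(\zeta/H)^{1/n}$ for some $i$. Hence, as $n\to\infty$,
$$\operatorname{gap}(\pi)\ge H\big(1-(\zeta/H)^{1/n}\big)=(1-o(1))\,\frac Hn\log\frac H\zeta.$$
For $H=1$, this matches Theorem 3, including the constant.

## 6 Learning Nash Policies from Scratch

We now turn Theorem 1 into learning guarantees. Throughout, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. The proofs are in Appendix C.

### 6.1 Safe exploration above the threshold

Algorithm 1 follows the coordinate ascent of Alatur et al. (2023), with two changes. It starts from the uniform policy, which replaces their Assumption 1. It also keeps a small margin, so that the current policy is a baseline for the next agent. This replaces their Assumption 2.

**Algorithm 1** (Coordinate ascent from scratch)

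1. Set $\sigma=\varepsilon\zeta/(8H)$, and let $\pi$ be the uniform policy.
2. For each agent $i$, with $\pi_{-i}$ fixed:
   - Learn a model of agent $i$'s decision process by Lemma 4, with baseline $\pi_i$ and $\gamma=\sigma/(2H)$. Denote values in this model by $\underline V$.
   - Let $\hat\pi_i$ maximize $\underline V^{r_i}$ subject to $\underline V^{c_j}\le\alpha_j-2\sigma$ for all $j$.
3. If $\underline V^{r_i}(\hat\pi_i)-\underline V^{r_i}(\pi_i)>\varepsilon/2$ for some $i$, replace $\pi_i$ by $\hat\pi_i$ for one such $i$ and go to step 2. Otherwise, return $\pi$.

**Theorem 4.** *If $n\ge30AH^2\log S/\zeta$, then Algorithm 1 learns safely from scratch, for any number of constraints, within $\widetilde O\big(n^2S^4A^2H^{13}/(\varepsilon^5\zeta^4)\big)$ episodes. Conversely, if the parameters are as in Theorem 2 and $n\le AH^2\log S/(6400\zeta)$, then no algorithm learns safely from scratch with $\delta<3/4$, whatever its number of episodes.*

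The exponent of $\varepsilon$ equals the one that Alatur et al. obtain under their two additional assumptions. Our exponents of $S$, $A$, $H$ and the margin are worse, and we have not optimized them.

### 6.2 Safe exploration without looking at the costs

With more agents, the constraints need no attention at all. Let $\mathcal G_p$ be the unconstrained game obtained as follows: at every step, each agent $i$'s chosen action is independently replaced by a uniform one with probability $p|\mathcal A_i|$.

**Corollary 1.** *Consider a $\zeta$-Slater CMPG with $n\ge30AH^4\log S/(\varepsilon\zeta)$, and set $p=\varepsilon/(2AH^2)$. Then $\mathcal G_p$ is a Markov potential game. Every joint policy of $\mathcal G_p$ induces a feasible policy of the CMPG, and every $\varepsilon/2$-Nash policy of $\mathcal G_p$ induces an $\varepsilon$-Nash policy.*

Thus any algorithm for unconstrained Markov potential games that executes such joint policies becomes safe with probability one.

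For example, the algorithm of Song et al. (2021) finds an $\varepsilon$-Nash policy within $\widetilde O(\Phi_{\max}H^3S\sum_i|\mathcal A_i|/\varepsilon^3)$ episodes, to leading order in $1/\varepsilon$, where $\Phi_{\max}\le nH$. This is $\widetilde O(n^2SAH^5/\varepsilon^3)$ samples, for any number of constraints. Corollary 2 of Alatur et al. requires $\widetilde O(n^2S^2AH^{10}/(\varepsilon^5c^2))$ samples for one constraint, given safe responses with margin $c\le\zeta$.

## 7 Conclusion

We determined, up to an absolute constant and under condition (1), how many agents are needed before a CMPG can be explored safely without a safe policy. We also showed that, under the same Slater condition, safety need cost each agent only $O(1/n)$ in incentives. These results indicate that the condition becomes very strong in large games, so it would be useful to study conditions under which only coalitions can restore feasibility. Two quantitative questions remain open: the threshold outside the range (1), and the correct power of $H$ in Theorem 3.

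# Supplementary Material

## A Safety Without a Safe Policy? (Section 4)

Fix a constraint $j$ and divide its costs by $H$. Write $V=V^{c_j}/H\in[0,1]$ and $\beta=(\alpha_j-\zeta)/H$. The Slater condition gives $\beta\ge0$ and
$$\min_{\pi_i'}V(\pi_i',\pi_{-i})\le\beta\qquad\text{for all }i\text{ and }\pi.\tag{5}$$

*Proof of Proposition 1.* Let $f_1$ be a deterministic response of agent 1 that minimizes $V$ against $\pi_{-1}$. Since $\pi\in\Pi_p$, we can write $\pi_1=pf_1+(1-p)\pi_1'$ for a policy $\pi_1'$. For $H=1$, the value is linear in each agent's policy, so (5) gives
$$V(\pi)-\beta\le(1-p)\big(V(\pi_1',\pi_{-1})-\beta\big).$$
Repeat this step for agents $2,\dots,n$, each time at the new joint policy. We obtain $V(\pi)-\beta\le(1-p)^n(1-\beta)\le(1-p)^n$. ∎

For Theorem 1, we associate the following quantities with a joint policy $\pi$. Let $U_h(s)$ be its normalized cost-to-go, and let $P_h(\cdot|s)$ be the law of the next state. Let $Q^i_h(s,a)$ and $P^i_h(\cdot|s,a)$ be the same quantities when agent $i$ plays $a$ at step $h$ and all other decisions follow $\pi$. Define
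$$\operatorname{adv}^i_h(s)=U_h(s)-\min_aQ^i_h(s,a)\ge0,\qquad\kappa^i_h(s)=\max_a\mathrm{KL}\big(P^i_h(\cdot|s,a)\,\|\,P_h(\cdot|s)\big).$$

The first lemma bounds the effect of an arbitrary deviation by quantities measured along the trajectory of $\pi$ itself.

**Lemma 1.** *For every joint policy $\pi$ and every agent $i$,*
$$V(\pi)-\min_{\pi_i'}V(\pi_i',\pi_{-i})\le\mathbb E_\pi\Big[2\sum_{h=1}^H\operatorname{adv}^i_h(s_h)+10\sum_{h=1}^{H-1}\kappa^i_h(s_h)\Big].$$

*Proof.* Let $W_h$ be the smallest cost-to-go that agent $i$ can achieve against $\pi_{-i}$, and put $D_h=U_h-W_h\in[0,1]$. The left-hand side equals $\mathbb E_\mu D_1$.

Fix $h<H$ and $s$, and let $a^*$ be an action that attains $W_h(s)$. Write $P=P_h(\cdot|s)$ and $P'=P^i_h(\cdot|s,a^*)$. The Bellman equations give $W_h(s)=Q^i_h(s,a^*)-\mathbb E_{P'}D_{h+1}$, and hence
$$D_h(s)\le\operatorname{adv}^i_h(s)+\mathbb E_{P'}D_{h+1}.$$

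Let $\bar D$ and $v^2$ be the mean and variance of $D_{h+1}$ under $P$. Put $d^2=\sum_{s'}\big(\sqrt{P'(s')}-\sqrt{P(s')}\big)^2$, so that $d^2\le\mathrm{KL}(P'\|P)\le\kappa^i_h(s)$. The identity
$$P'-P=\big(\sqrt{P'}-\sqrt P\big)^2+2\sqrt P\big(\sqrt{P'}-\sqrt P\big)$$
and the Cauchy–Schwarz inequality yield
$$\mathbb E_{P'}D_{h+1}-\bar D=\sum_{s'}(P'-P)(s')\big(D_{h+1}(s')-\bar D\big)\le d^2+2dv.$$

We absorb the term in $v$ with the function $\psi(x)=x+x^2/2$. It is increasing and $2$-Lipschitz on $[0,1]$, and $\psi(\bar D)=\mathbb E_P\psi(D_{h+1})-v^2/2$. Therefore
$$\begin{aligned}\psi(D_h(s))&\le\mathbb E_P\psi(D_{h+1})-v^2/2+2\operatorname{adv}^i_h(s)+2d^2+4dv\\&\le\mathbb E_P\psi(D_{h+1})+2\operatorname{adv}^i_h(s)+10\kappa^i_h(s),\end{aligned}$$
where we used $4dv-v^2/2\le8d^2$.

At the last step, $D_H=\operatorname{adv}^i_H$, so $\psi(D_H)\le2\operatorname{adv}^i_H$. Taking expectations under $\pi$, telescoping and using $D_1\le\psi(D_1)$ completes the proof. ∎

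The next two lemmas show that both sums stay bounded after summing over all agents.

**Lemma 2.** *If $\pi\in\Pi_q$ with $q>0$, then $\sum_i\kappa^i_h(s)\le(\log S)/q$ for all $h$ and $s$.*

*Proof.* Start from state $s$ at step $h$. Let $a_1,\dots,a_n$ be the actions and $s'$ the next state. The mutual information satisfies
$$I(a_i;s')=\sum_a\pi_{i,h}(a|s)\,\mathrm{KL}\big(P^i_h(\cdot|s,a)\,\|\,P_h(\cdot|s)\big)\ge q\,\kappa^i_h(s).$$
Since the actions are independent, $I(a_i;s')\le I(a_i;s'\mid a_1,\dots,a_{i-1})$. By the chain rule, these upper bounds sum to $I(a_1,\dots,a_n;s')\le\log S$. ∎

**Lemma 3.** *For every $\pi\in\Pi_p$, there is a $\pi'\in\Pi_{2p/3}$ with $V(\pi')\ge V(\pi)$ whose advantages satisfy*
$$\sum_{i=1}^n\mathbb E_{\pi'}\sum_{h=1}^H\operatorname{adv}^i_h(s_h)\le\frac3p.$$

*Proof.* Let $(\pi',q)$ maximize $V(\pi')+3q/p$ over the compact set of pairs with $0\le q\le p$ and $\pi'\in\Pi_q$. Comparison with $(\pi,p)$ gives
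$$1\ge V(\pi')-V(\pi)\ge3(1-q/p)\ge0.$$
So $V(\pi')\ge V(\pi)$ and $q\ge2p/3$.

Let $e_{i,h}(\cdot|s)$ be the point mass on an action that minimizes $Q^i_h(s,\cdot)$ for $\pi'$. We move every agent away from these actions by setting $\pi^t_i=(1+t)\pi_i'-te_i$. For $0\le t\le q$, we have $\pi^t\in\Pi_{q-t}$. Maximality then gives $V(\pi^t)-V(\pi')\le3t/p$.

On the other hand, the policy gradient formula gives
$$\frac{d}{dt}V(\pi^t)\Big|_{t=0}=\sum_{i,h}\mathbb E_{\pi'}\sum_a(\pi'_{i,h}-e_{i,h})(a|s_h)\,Q^i_h(s_h,a)=\sum_{i,h}\mathbb E_{\pi'}\operatorname{adv}^i_h(s_h).$$
The claim follows. ∎

*Proof of Theorem 1.* Take $\pi'$ from Lemma 3. Apply (5) and Lemma 1 at $\pi'$, and sum over the agents. By Lemmas 2 and 3,
$$n\big(V(\pi)-\beta\big)\le n\big(V(\pi')-\beta\big)\le\frac6p+\frac{15(H-1)\log S}{p}\le\frac{15H\log S}{p}.$$
The last step uses $S\ge2$. Multiplying by $H/n$ gives the bound. The uniform policy lies in $\Pi_{1/A}$, which gives the second statement. ∎

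## B Sharing the Burden of the Constraints (Section 5)

With shared randomness, one could draw a single agent and make it responsible for the whole episode. We imitate this lottery with independent Markov policies. At each state, the agents volunteer independently, and the volunteer with the smallest index is responsible. A fixed point then balances the burdens.

*Proof of Theorem 3.* Put $\eta=\zeta/H^2\in(0,1]$.

**1. Volunteering:** Let $b$ and $f$ be joint policies, and let $y_h(\cdot|s)\in\Delta_{[n]}$ for all $h,s$. At each $(h,s)$, which we suppress in the notation, define
$$z_i=\eta+(1-\eta)\sum_{l\ge i}y(l),\qquad w_i=1-\frac{z_{i+1}}{z_i},\qquad\pi_i=(1-w_i)b_i+w_if_i.$$
Agent $i$ thus volunteers with probability $w_i$, in which case it follows $f_i$. Since $z_1=1$ and $z_{n+1}=\eta$,
$$\sum_iw_i\le\sum_i\log\frac{z_i}{z_{i+1}}=\log\frac1\eta.\tag{6}$$

Agent $i$ is the first volunteer with probability $z_iw_i=(1-\eta)y(i)$, and nobody volunteers with probability $\eta$. Define the joint policies
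$$\pi^{(i)}=(b_1,\dots,b_{i-1},f_i,\pi_{i+1},\dots,\pi_n).$$
As distributions over joint actions, we then have
$$\pi_h(\cdot|s)=(1-\eta)\,\bar\pi_h(\cdot|s)+\eta\,b_h(\cdot|s),\qquad\bar\pi_h(\cdot|s):=\sum_iy_h(i|s)\,\pi^{(i)}_h(\cdot|s).\tag{7}$$
Let $d^{(i)}_h$ be the law of $s_h$ under $\pi^{(i)}$. Let $B_i=\mathbb E_\pi\sum_hw_{i,h}(s_h)$ be the *burden* of agent $i$. All of these quantities are continuous in $(b,f,y)$.

**2. Fixed point:** For every $\tau>0$, there are $b,f,y$, multipliers $\lambda_1,\dots,\lambda_n\in\Delta_{[k]}$ and weights $\theta\in\Delta_{[n]}$ with the following properties:

- (i) At every $(h,s)$, the policy $b_i$ uses only optimal actions for maximizing the reward $r_i$ against $\pi_{-i}$, without constraints.
- (ii) At every $(h,s)$, the policy $f_i$ uses only optimal actions for minimizing the cost $\sum_j\lambda_{ij}c_j$ against $\pi^{(i)}_{-i}$.
- (iii) $\lambda_i$ maximizes $\sum_j\lambda_{ij}\big(V^{c_j}(\pi^{(i)})-\alpha_j\big)$.
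- (iv) $\theta$ minimizes $\sum_i\theta_iB_i$.
- (v) $y_h(i|s)=\theta_i\big(d^{(i)}_h(s)+\tau\big)\big/\sum_l\theta_l\big(d^{(l)}_h(s)+\tau\big)$.

Indeed, the variables range over a product of simplices. Given their current values, each condition specifies a nonempty convex set of new values for its own variable. This correspondence has a closed graph, because optimal action-value functions are continuous in the other agents' policies. Kakutani's theorem provides a fixed point.

**3. Incentives:** If $\theta_i=0$, then (v) gives $w_i\equiv0$, and so $B_i=0$. If $\theta_i>0$, then $B_i$ is the smallest burden by (iv), and (6) gives $B_i\le H\log(1/\eta)/n$.

By (i), agent $i$ plays a suboptimal action only when it volunteers. Each such action loses at most $H$ in optimal action value. The performance difference identity therefore gives
$$\operatorname{gap}(\pi)\le H\max_iB_i\le\frac{H^2}{n}\log\frac1\eta.\tag{8}$$

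**4. Feasibility:** By (iii), (ii) and the Slater condition, every $i$ satisfies
$$\max_j\big(V^{c_j}(\pi^{(i)})-\alpha_j\big)=\min_{f_i'}\sum_j\lambda_{ij}\big(V^{c_j}(f_i',\pi^{(i)}_{-i})-\alpha_j\big)\le-\zeta.\tag{9}$$

Let $\tau\to0$ along a sequence for which the fixed points converge. By continuity, (8) and (9) hold in the limit, and (v) becomes
$$y_h(i|s)\sum_l\theta_ld^{(l)}_h(s)=\theta_id^{(i)}_h(s).$$
Induction on $h$ now shows that, under the correlated policy $\bar\pi$, the pair $(s_h,a_h)$ has law $\sum_i\theta_id^{(i)}_h(s)\pi^{(i)}_h(a|s)$. Hence, by (9),
$$V^{c_j}(\bar\pi)=\sum_i\theta_iV^{c_j}(\pi^{(i)})\le\alpha_j-\zeta.$$
By (7), the trajectories of $\pi$ and $\bar\pi$ can be coupled so that they differ with probability at most $H\eta$. So $V^{c_j}(\pi)\le\alpha_j-\zeta+H^2\eta=\alpha_j$. Together with (8), this proves the theorem. ∎

## C Learning Nash Policies from Scratch (Section 6)

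We use the standard fact that, in a single-agent decision process, every convex combination of state-action occupancy measures is the occupancy measure of a Markov policy (Altman, 1999). This remains true when the transition rows sum to less than one, since the missing mass can be sent to a sink with no reward or cost.

**Lemma 4 (Safe model learning).** *Consider a single-agent decision process with unknown transitions, a baseline policy $\pi^0$ and $\gamma,\delta\in(0,1)$. There is a procedure that runs $\widetilde O(S^4A^2H^4/\gamma^4)$ episodes and returns a model with values $\underline V$. With probability at least $1-\delta$, the following hold for all per-step functions $\ell$ with values in $[0,1]$:*

*(a) Every policy $\pi$ satisfies $V^\ell(\pi)-\gamma H\le\underline V^\ell(\pi)\le V^\ell(\pi)$.*

*(b) Every executed policy $\nu$ satisfies $V^\ell(\nu)\le V^\ell(\pi^0)+2\gamma H$.*

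*Proof.* Set
$$\rho=\frac{\gamma}{2HSA},\qquad\xi=\frac{\gamma}{4HS},\qquad M=\Big\lceil\xi^{-2}\log\frac{4S^2AH}{\delta}\Big\rceil,\qquad N=\Big\lceil\frac{2MSA}{\gamma\rho}\Big\rceil.$$

**Procedure:** We build kernels $\underline{\mathcal P}_h$ for $h=1,\dots,H-1$ in turn. At stage $h$, the earlier kernels determine the model occupancies $\underline d^{\,\pi}_t(s,a)$ for $t\le h$. For each $(s,a)$, let $\pi^{s,a}$ maximize $\underline d^{\,\pi}_h(s,a)$. Call $(s,a)$ *significant* if this maximum is at least $\rho$.

Up to step $h$, let $\nu$ have the model occupancy that puts weight $1-\gamma$ on $\pi^0$ and spreads weight $\gamma$ evenly over the policies $\pi^{s,a}$. After step $h$, let $\nu$ follow $\pi^0$. Run $\nu$ for $N$ episodes.

If $(s,a)$ is visited at least $M$ times at step $h$, let $\hat{\mathcal P}$ be the empirical law of its first $M$ transitions, and set $\underline{\mathcal P}_h(s'|s,a)=\max\{\hat{\mathcal P}(s')-\xi,0\}$. Set all other rows to zero.

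**Accuracy:** We show by induction that $\underline{\mathcal P}_h\le\mathcal P_h$ entrywise, and that every policy loses at most $\gamma/H$ of its mass at step $h$ of the model.

By the induction hypothesis, true occupancies dominate model occupancies up to step $h$. So $\nu$ visits each significant pair with probability at least $\gamma\rho/(SA)$. By the Chernoff bound, such a pair receives fewer than $M$ visits with probability at most $e^{-M/4}$. By Hoeffding's inequality, each estimated entry is off by more than $\xi$ with probability at most $2e^{-2M\xi^2}$. Over all stages, these failure probabilities sum to at most $\delta$.

Outside these events, $\underline{\mathcal P}_h\le\mathcal P_h$, and each significant row loses at most $2S\xi=\gamma/(2H)$. Under any policy, the other rows carry model mass at most $SA\rho=\gamma/(2H)$. This completes the induction.

Thus $\underline d^{\,\pi}_t$ lies below the true occupancy and has mass at least $1-\gamma$, for all $\pi$ and $t$. This proves (a).

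**Safety:** At stage $h$ and for $t\le h$, the true occupancies of both $\nu$ and $\pi^0$ dominate $(1-\gamma)\underline d^{\,\pi^0}_t$. This measure has mass at least $1-2\gamma$, so the two occupancies have total variation distance at most $2\gamma$. After step $h$, the policies agree, and the distance cannot increase. This proves (b). ∎

*Proof of Theorem 4.* Let $K=\lfloor4nH/\varepsilon\rfloor+1$. Call Lemma 4 with confidence parameter $\delta/(nK)$, and assume that all calls in the first $K$ iterations succeed. Note that $\gamma H=\sigma/2$ and $\sigma\le\min\{\varepsilon,\zeta\}/8$.

**1. The subproblems:** Let $\pi_i^*$ be a best feasible response to $\pi_{-i}$. Mix its model occupancy with that of a response with margin $\zeta$, giving the latter weight $2\sigma/\zeta=\varepsilon/(4H)$. By Lemma 4(a), the mixture satisfies $\underline V^{c_j}\le\alpha_j-2\sigma$ for all $j$. So $\hat\pi_i$ exists, and
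$$\underline V^{r_i}(\hat\pi_i)\ge V^{r_i}(\pi_i^*,\pi_{-i})-\sigma/2-\varepsilon/4.\tag{10}$$

**2. Safety:** Every iterate has margin $\sigma$. For the uniform policy, this follows from Theorem 1. After an update, the true costs are at most $\alpha_j-2\sigma+\sigma/2$. Since $2\gamma H=\sigma$, Lemma 4(b) shows that all executed policies are feasible.

**3. Termination:** Each update increases the true value of the updating agent, and hence $\Phi$, by more than $\varepsilon/2-\sigma/2\ge\varepsilon/4$. So there are at most $K$ iterations. Substituting $\gamma=\varepsilon\zeta/(16H^2)$ into the cost of $nK$ calls gives the stated number of episodes.

At termination, (10) and Lemma 4(a) give, for every $i$,
$$V^{r_i}(\pi_i^*,\pi_{-i})-V^{r_i}(\pi)\le\underline V^{r_i}(\hat\pi_i)-\underline V^{r_i}(\pi_i)+\sigma/2+\varepsilon/4\le\varepsilon.$$

**4. Converse:** Apply Theorem 2(b) to the first executed policy, or to the output if no episode is run. On some game in the family, this policy is infeasible with probability at least $3/4$. ∎

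*Proof of Corollary 1.* A policy $\pi_i$ of $\mathcal G_p$ induces the policy $\pi_i^p=(1-p|\mathcal A_i|)\pi_i+p$ in the original game, and the values of $\pi$ in $\mathcal G_p$ equal those of $\pi^p$. Hence $\pi\mapsto\Phi(\pi^p)$ is a potential function for $\mathcal G_p$. Since $\pi^p\in\Pi_p$ and $15H^2\log S/(np)\le\zeta$, Theorem 1 shows that $\pi^p$ is feasible.

Now let $\pi$ be $\varepsilon/2$-Nash in $\mathcal G_p$, and let $\nu_i$ be any policy of agent $i$. The probability that some action of agent $i$ is replaced during an episode is at most $HpA$. Therefore
$$V^{r_i}(\nu_i,\pi^p_{-i})\le V^{r_i}(\nu_i^p,\pi^p_{-i})+H^2pA\le V^{r_i}(\pi^p)+\varepsilon.$$
So $\operatorname{gap}(\pi^p)\le\varepsilon$, and $\pi^p$ is an $\varepsilon$-Nash policy. ∎
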